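# Undecidable Termination of Some Minimax Algorithms in Four Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steepest descent with exact line search can fail to minimize a maximum of finitely many functions, and Demjanov (1968) gave corrected methods which converge. In this paper we ask whether it can be decided, for affine functions with rational coefficients and in exact arithmetic, if such a method stops after finitely many steps. For each of Demjanov's Methods 1, 1a, 2, and 2a we construct a fixed convex problem in four variables, with a unique minimum point, for which no algorithm answers this question for all rational starting points. For uncorrected steepest descent on a fixed convex problem in four variables, even convergence to a minimum point is undecidable. The starting points used fill polytopes with nonempty interior. In two variables we give a decision procedure for all these methods except Method 2a.

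---

Let

$$\varphi(y)=\max_{i\in\overline{1,N}}f_i(y),\qquad y\in E_n .$$

In Section 3 of [1], Demjanov points out that steepest descent need not lead to a stationary point of $\varphi$, and he repairs it by using the nearly active functions. His first convergence theorem is preceded by an alternative: either the sequence is finite and ends at a stationary point, or it is infinite. Can one tell from the data which case occurs?

We take the $f_i$ to be affine with rational coefficients. Minimizing $\varphi$ is then a linear program, and each step of each method is a finite rational computation. Nevertheless the answer is negative for $n=4$ (Theorems 1–3).

In Section 2 a counter machine is written as a scalar recurrence of third order. In Section 3 we show how one line search can compute one term of such a recurrence. In Sections 4 and 5 the methods are forced to choose the required lines. The plane is treated in Section 6. The case $n=3$ is left open.

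## 1. Notation

The scalar product is written $(x,y)$, and the norm is Euclidean. The $f_i$ are rational affine functions with gradients $p_i$, and the level sets of $\varphi$ are bounded. A *problem* is such a list of functions. For $\epsilon\ge0$ let

$$R(y,\epsilon)=\{i\mid \varphi(y)-f_i(y)\le\epsilon\},$$

and let $d(y,\epsilon)$ be the point of least norm in the convex hull of the $p_i$, $i\in R(y,\epsilon)$. A point $d$ of this hull equals $d(y,\epsilon)$ if and only if

$$(p_i,d)\ge\|d\|^2\qquad\text{for all } i\in R(y,\epsilon).\tag{1.1}$$

The point $y$ is *stationary* if $d(y,0)=0$. By convexity, this means that $y$ is a minimum point.

Let $S(y,\epsilon)$ be the first minimum point of $\varphi$ on the ray $y-\alpha d(y,\epsilon)$, $\alpha\ge0$. Fix rational $\mu>0$ and $\bar\epsilon>0$. Each of the following methods from [1] stops at a stationary point, and otherwise passes from $y$ to $y^+$.

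*Method 0* (steepest descent, called the "obvious" method in [1]). Here $y^+=S(y,0)$.

*Method 1.* Among the finitely many points $S(y,\epsilon)$, $\epsilon\ge0$, take one at which $\varphi$ is least. Ties are resolved in favor of smaller $\epsilon$.

*Method 1a.* Do the same, allowing only $\epsilon\le\bar\epsilon$.

*Method 2.* Take $y^+=S(y,\epsilon)$, where $\epsilon$ is the largest of the numbers $\varphi(y)-f_i(y)$ for which

$$\|d(y,\epsilon)\|\ge\mu\epsilon.\tag{1.2}$$

*Method 2a.* Take $y^+=S(y,\epsilon)$, where $\epsilon$ is the first of $\bar\epsilon,\bar\epsilon/2,\bar\epsilon/4,\dots$ satisfying (1.2).

The conventions about ties play no part in Theorems 1–3.

*Remark 1.* Examples in which Method 0 converges to a nonstationary point are well known [2], [3]. A planar one with affine $f_i$ is in [4, Chap. VIII].

The coding of machines by piecewise affine maps of the plane, used in Section 2, goes back to [5] and [6]. Undecidability for motions with finitely many velocities in $E_3$ is proved in [7]. In those works the map or vector field may be chosen freely. Here all directions and step lengths must come from one convex function.

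For optimization methods, PSPACE-hardness results are known for the simplex method [8] and for online gradient descent [9], with the problem as part of the input. In [10] a loss function is built on which gradient descent retraces a Turing machine. In [11] the individual steps of a coordinate method are noncomputable, which cannot happen with our data. We have found no undecidability result in the literature for the methods listed above.

## 2. A Recurrence of Third Order

A two-counter machine has finitely many states and two nonnegative integer counters. An instruction leads from a state $q$ to a state $q'$ and concerns one counter. It either tests that this counter is zero, tests that it is positive, or adds $-1$, $0$, or $1$ to it. A failed test is not applicable, nor is subtraction from zero.

The machine is *deterministic* if any two distinct instructions leaving the same state are the two opposite tests of one counter. It is *reversible* if the same holds for instructions entering the same state. Morita [13] proved that every deterministic counter machine is simulated by a deterministic reversible two-counter machine. Together with Minsky's universality theorem [12], this gives the following fact.

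*There is a deterministic reversible two-counter machine with a state $q_0$ such that the set $\mathcal M$ of those $m$ for which the computation from $(q_0,m,0)$ is finite is not recursive.*

We fix this machine. Below, "piecewise linear" means continuous with finitely many rational affine pieces.

**Lemma 1.** *There exist a positive multiple $P$ of $12$, an integer $B>1$, nondegenerate rational rectangles $D_m\subset[1,B]^2$ computable from $m$, and functions $G_k=G_{k+P}$ of $(\xi_0,\xi_1,\xi_2)$ with the following properties. Each $G_k$ is a maximum of finitely many rational linear forms in which the coefficient of $\xi_0$ is nonnegative, and $G_k=\xi_0$ when $3$ divides $k$. If*

$$(z_1,z_2)\in D_m,\qquad z_3=1,\qquad z_{k+3}=G_k(z_k,z_{k+1},z_{k+2})\quad(k\ge1),\tag{2.1}$$

*then:*

1) *for $m\notin\mathcal M$, we have $1\le z_k\le B$ for all $k\ge1$;*

2) *for $m\in\mathcal M$, there is a positive multiple $l$ of $P$ such that $1\le z_k\le B$ for $k\in\overline{1,l}$, and $z_{l+1}=z_{l+2}=0$.*

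In the first case we put $l=\infty$.

*Proof.* Number the states $h,\dots,2h-1$, and adjoin new *halting* states $0,\dots,h-1$. Let $\sigma\in\{0,1\}^2$ record which counters are positive. For $q\ge h$, let $\pi_\sigma(q)$ be the state to which the applicable instruction leads, or $q-h$ if no instruction is applicable. By reversibility $\pi_\sigma$ is injective, so it extends to a permutation of all $2h$ states.

Also by reversibility, the change of the counters on entering a state $q'$ is a vector $\Delta(q')\in\{-1,0,1\}^2$ depending only on $q'$. We take $\Delta(q')=0$ if no instruction enters $q'$. A step therefore consists in replacing $q$ by $q'=\pi_\sigma(q)$ and then adding $\Delta(q')$ to the counters.

Let $T(s)=\min\{2s,(1+s)/2\}$ on $[0,1]$, and put

$$I_r=T^r\big([\tfrac13,\tfrac12]\big),\qquad J_0=[0,\tfrac12],\qquad J_1=[\tfrac23,1].$$

Then $I_0\subset J_0$, and $I_r\subset J_1$ for $r>0$. We represent the configuration $(q,r_1,r_2)$ by any point $(u,v)$ of the rectangle $(2q+I_{r_1})\times(2q+I_{r_2})$.

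Call a map of the plane *elementary* if it replaces one of $u,v$ by a convex piecewise linear function of $(u,v)$ which is nondecreasing in the variable replaced. Let $\Gamma$ be the set of finite compositions of elementary maps.

The successive substitutions $u\leftarrow u+v$, $v\leftarrow v-u$, $u\leftarrow u+v$ give a quarter turn. Hence $(u,v)\mapsto(-u,-v)$ belongs to $\Gamma$. Conjugating by this map, we may use concave functions as well as convex ones.

A piecewise linear function $\chi$ of one variable is the sum of a convex and a concave one. An increasing piecewise linear homeomorphism $\tau$ of the line is a composition of such homeomorphisms with at most one break, and each of these is convex or concave. Thus $\Gamma$ contains all maps

$$u\leftarrow u+\chi(v),\qquad v\leftarrow v+\chi(u),\qquad u\leftarrow\tau(u),\qquad v\leftarrow\tau(v).$$

We claim that one element of $\Gamma$ performs a step of the machine. Consider the cells $(2q+J_{\sigma_1})\times(2q+J_{\sigma_2})$. Apply five shears, each acting on every cell as a translation.

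1) Add $4h\sigma_2$ to $u$. This is possible because $v$ determines $\sigma_2$. The $u$-projections of the cells are now disjoint.
2) Move the cells vertically so that their $v$-projections become disjoint.
3) Move each cell horizontally by $2(\pi_\sigma(q)-q)$. The $u$-projections are again disjoint, because each $\pi_\sigma$ is a permutation.
4) Move each cell vertically so that its $v$-projection is $2\pi_\sigma(q)+J_{\sigma_2}$.
5) Apply the inverse of the first shear.

This changes the state correctly and preserves the counters. Now apply $u\leftarrow\tau_1(u)$ and $v\leftarrow\tau_2(v)$, where

$$\tau_i(2q+s)=2q+T^{\Delta_i(q)}(s)\qquad(0\le s\le1)$$

and $\tau_i$ is the identity outside these intervals. This changes the counters correctly and proves the claim.

Write the map just constructed as a chain of elementary maps. Precede it by the addition of $2h-1$ to both variables, and follow it by

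$$u\leftarrow\max\{0,u-2h+1\},\qquad v\leftarrow\max\{0,v-2h+1\}.\tag{2.2}$$

The result is $(0,0)$ if a halting state has been entered. Otherwise it is a representative of the next configuration with both coordinates diminished by $2h-1$, and it lies in $[1,2h]^2$. Let $D_m$ be the rectangle of $(q_0,m,0)$, diminished in the same way.

Insert identity maps so that the chain replaces $u$ and $v$ alternately, ends with (2.2), and has length divisible by $8$. Let $P$ be $3/2$ times this length. For inputs in $[1,2h]^2$ all intermediate values are bounded. Store every computed value except the last two with a large constant added, and subtract this constant whenever the value is read. The maps remain elementary, and these stored values lie in some interval $[1,B]$ with $B\ge2h$.

Finally, list the successive values in the order $u,v,1,u,v,1,\dots$. Any three consecutive terms are the current $u$, the current $v$, and $1$. Multiplying the constant terms of each elementary map by the variable which holds $1$, we obtain the $G_k$. ∎

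## 3. Line Searches Which Compute a Recurrence

Let $e_k$ be the coordinate vectors of $E_4$, indexed modulo $4$, and let $e=(1,1,1,1)$. Congruences between indices will always be modulo $P$. Choose rational unit vectors

$$b_k=b_{k+P}=e_k\cos\alpha_k+e_{k+2}\sin\alpha_k,\qquad0<\alpha_k<\pi/4,$$

such that $b_0,\dots,b_{P-1}$ are distinct and

$$b_k\text{ is not proportional to }b_i+b_j\quad\text{whenever } i\not\equiv j.\tag{3.1}$$

They can be chosen one at a time, since rational points are dense on the circle and each choice must avoid only finitely many points.

The even and the odd $b_k$ lie in two orthogonal planes, and $(b_j,b_k)>0$ when $j$ and $k$ have the same parity. Any four consecutive $b_k$ form a basis in which $e$ has positive coordinates.

For small $\eta>0$, choose rational unit vectors $a_k=a_{k+P}$ with positive coordinates and $\|a_k-b_k\|\le\eta$. Then

$$0<(a_k,a_{k+1})\le2\eta.\tag{3.2}$$

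Define rational vectors $c_k$ and numbers $\beta_k$ by

$$(c_k,a_k)=1,\qquad(c_k,a_{k-i})=0\quad(i\in\overline{1,3}),\qquad\beta_k=(c_{k+3},a_{k-1}).\tag{3.3}$$

These are companion coordinates of the kind used in linear control theory [14]. Any four consecutive $c_k$ form a basis, since their products with the corresponding $a_k$ form a triangular matrix with unit diagonal.

In the limit $\eta=0$, the vector $c_{k+3}$ is normal to $b_{k+1}$ and lies in the plane of $b_{k+1}$ and $b_{k+3}$. In that plane $b_{k-1}$ and $b_{k+3}$ lie on the same side of $b_{k+1}$. Hence $\beta_k$ has a positive limit. There are therefore constants $C,\beta>0$ such that, for all small $\eta$, all $k$, and all $y$,

$$\|c_k\|\le C,\qquad\beta_k\ge\beta,\qquad\|y-(c_k,y)a_k\|\le C\max_{i\in\overline{1,3}}|(c_{k+i},y)|.\tag{3.4}$$

Given numbers $x_0,x_1,\dots$, define points $y_k$ by

$$(c_j,y_k)=x_j,\qquad j\in\overline{k,k+3}.\tag{3.5}$$

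Let $H_k^+$ and $H_k^-$ be maxima of finitely many rational linear forms in three variables, with period $P$ in $k$. Write $H_k^\pm[y]$ for their values at $((c_k,y),(c_{k+1},y),(c_{k+2},y))$. For rational $\theta>0$ put

$$F_k(y)=(a_k,y)+\theta\max\{H_k^-[y],\ H_k^+[y]-(c_{k+3},y)\}.\tag{3.6}$$

Expanding the maxima expresses $F_k$ as a maximum of rational linear forms. We call these forms the *$k$-th group*. The next lemma recovers a difference of convex functions as the solution of a convex problem; compare [15].

**Lemma 2.** *Let $2\eta<\theta\beta$, and let $\varphi\ge F_{k+1}$ on $E_4$, with equality at $y_{k+1}$. Suppose that*

$$x_{j+3}=(H_j^+-H_j^-)(x_j,x_{j+1},x_{j+2})\tag{3.7}$$

*holds for $j=k+1$. If $d(y_k,\epsilon)$ is a positive multiple of $a_k$, then $S(y_k,\epsilon)=y_{k+1}$.*

*Proof.* The vector $y_k-y_{k+1}$ is orthogonal to $c_{k+1},c_{k+2},c_{k+3}$, so it is a multiple of $a_k$. Along the line through $y_{k+1}$ parallel to $a_k$, the quantities $H_{k+1}^\pm[y]$ are constant. By (3.7),

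$$F_{k+1}(y_{k+1}-sa_k)-F_{k+1}(y_{k+1})=-s(a_k,a_{k+1})+\theta\max\{0,s\beta_{k+1}\}.$$

By (3.2) this is positive for $s\ne0$. Hence $y_{k+1}$ is the unique minimum point of $\varphi$ on the whole line. By (1.1), $-a_k$ is a direction of descent at $y_k$. Since $\varphi$ is convex, the minimum point lies on the ray being searched. ∎

## 4. Method 1 and Steepest Descent

**Theorem 1.** *There is a problem in $E_4$, consisting of rational linear forms, with $\varphi(y)\ge\gamma\|y\|$ for some $\gamma>0$, and there are rational polytopes $Y_m$ with nonempty interior, computable from $m$, such that the following holds. From any $y_0\in Y_m$, Methods 0, 1, and 1a generate the same sequence. If $m\in\mathcal M$, it is finite and ends at the origin. If $m\notin\mathcal M$, it is infinite and tends to the origin.*

*Consequently, for each of these methods on this problem, no algorithm decides from a rational starting point whether the sequence is finite.*

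*Proof.* Let $\kappa>0$ be a small rational number, and take $\theta=\kappa^2$ and $\eta=\kappa^3$. Put $H_k^-=0$ and

$$H_k^+(\xi)=\kappa^3G_k(\xi_0,\xi_1/\kappa,\xi_2/\kappa^2)\qquad(k\not\equiv0),$$

$$H_0^+(\xi)=\max\{\kappa^3\xi_0,\ \beta_0(\xi_0-\xi_1/\kappa)\}.$$

The problem consists of the $P$ groups and the form $-(e,y)$. Thus

$$\varphi(y)=\max\{\Phi(y),-(e,y)\},\qquad\Phi=\max_kF_k.$$

The $k$-th group contains the form $(a_k,y)$. The coefficients of $\xi_0$ in $H_k^+$ are nonnegative, so by (3.3) every gradient $p$ in this group satisfies

$$(p,a_k)\ge1.\tag{4.1}$$

All coefficients in $H_k^+$ are $O(1/\kappa)$. Hence every gradient in the $k$-th group tends to $b_k$ as $\kappa\to0$, and $\varphi$ tends to

$$\max\{(b_0,y),\dots,(b_{P-1},y),-(e,y)\}$$

uniformly on the unit sphere. This limit is positive there, because $e$ is a positive combination of the basis $b_0,\dots,b_3$. Thus $\varphi(y)\ge\gamma\|y\|$, with $\gamma>0$ independent of small $\kappa$.

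Let $Y_m$ be the set of points $y_0$ with $(c_j,y_0)=w\kappa^jz_j$ for $j\in\overline{0,3}$, where

$$1\le w\le2,\qquad\tfrac12\le z_0\le1,\qquad(z_1,z_2)\in D_m,\qquad z_3=1.$$

This is a rational polytope with nonempty interior.

Given $y_0\in Y_m$, continue the $z_k$ by (2.1) and put $x_k=w\kappa^kz_k$ for $k<l+3$. If $l$ is finite, put $x_{l+3}=\beta_0x_l$. Then (3.7) holds for $1\le j\le l$. For $j\not\equiv0$ this is (2.1). For $j\equiv0$ and $j<l$ it follows from $z_j=1\le z_{j+1}$. For $j=l$ it follows from $x_{l+1}=0$ and $\kappa^3<\beta$.

Define the $y_k$ by (3.5). Since also $H_0^+[y_0]\le x_3$, we have

$$F_k(y_k)=(a_k,y_k),\qquad0\le k\le l.\tag{4.2}$$

By (3.4),

$$\|y_k/x_k-b_k\|\le\eta+2BC\kappa,\qquad0\le k<l.\tag{4.3}$$

This bound does not depend on $m$, $y_0$, or $k$, and there are only $P$ different vectors $b_k$. One sufficiently small $\kappa\,$ therefore serves in all of the following arguments.

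(1) *The points $y_k$ with $k<l$.* At $y_k/x_k$ the forms of the $j$-th group have values close to $(b_j,b_k)$. This number is $1$ for $j\equiv k$ and lies in $[0,1)$ otherwise. The form $-(e,y)$ has a value close to $-(e,b_k)\le-1$. So at $y_k$ the whole $k$-th group lies strictly above all other forms, and $-(e,y)$ lies strictly below all others.

By (4.2), the form $(a_k,y)$ is active. By (4.1) and (1.1),

$$d(y_k,\epsilon)=a_k\quad\text{whenever }R(y_k,\epsilon)\text{ lies in the $k$-th group}.\tag{4.4}$$

This includes $\epsilon=0$.

(2) *The point $y_l$, when $l$ is finite.* Since $x_{l+1}=x_{l+2}=0$ and $x_{l+3}=\beta_0x_l$, formulas (3.3) give

$$y_l=2x_lg,\qquad g=\tfrac12(a_{-1}+a_0).$$

We have $y_l=y_{l-1}-ta_{-1}$, where $t\ge x_{l-1}-2Cx_l>0$. For a gradient $p$ in group $l-1$, relation (4.2) gives $(p-a_{-1},y_{l-1})\le0$, and (4.1) then gives $(p-a_{-1},y_l)\le0$. Therefore

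$$F_{l-1}(y_l)=(a_{-1},y_l)=(a_0,y_l)=F_l(y_l).$$

The form $-(e,y)$ is negative at $y_l$. The remaining groups are strictly lower than $F_l$ there, because $(b_j,b_{-1}+b_0)<1$ for $j\not\equiv-1,0$. Hence $\varphi(y_l)=F_l(y_l)$, and both $a_{-1}$ and $a_0$ are active gradients.

Every active gradient $p$ satisfies $(p,g)=(a_0,g)=\|g\|^2$. By (1.1), $d(y_l,0)=g$. The ray from $y_l$ passes through the origin, so $S(y_l,0)=0$.

By (1), (2), and Lemma 2, Method 0 generates exactly the points $y_k$, followed by the origin if $l$ is finite. If $l=\infty$, then $y_k\ne0$ and $y_k\to0$ by (4.3).

(3) *The other rays of Methods 1 and 1a.* At $y_l$ no ray can improve on the origin. Let $k<l$, and suppose that $R(y_k,\epsilon)$ is not contained in the $k$-th group.

If it contains the form $-(e,y)$, it contains all forms. The origin is then interior to the convex hull of their gradients, and no move is made.

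Otherwise, let $J$ be the set of groups that it meets. Then $k\in J$ and $|J|\ge2$. The point of least norm depends continuously on a compact convex set. Hence $d(y_k,\epsilon)$ is close to the point $d_J\ne0$ of least norm in the convex hull of the $b_j$, $j\in J$.

We claim that $d_J$ is not parallel to $b_k$. If $J$ contains only one parity, $d_J$ is the midpoint of the two outermost $b_j$, and (3.1) applies. If it contains both parities, let $d'$ and $d''$ be the points of least norm for the even and odd parts. They are nonzero and orthogonal. So $d_J=\lambda d'+(1-\lambda)d''$ with $0<\lambda<1$, and $d_J$ lies in neither of the two planes. This proves the claim.

There are finitely many pairs $(b_k,J)$. By (4.3), the ray in question therefore stays at distance at least $\gamma'x_k$ from the origin, with $\gamma'>0$ independent of small $\kappa$. Consequently, for small $\kappa$,

$$\varphi(S(y_k,\epsilon))\ge\gamma\gamma'x_k>6B\kappa x_k\ge3x_{k+1}\ge\varphi(y_{k+1}).$$

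Thus Methods 1 and 1a also choose $y_{k+1}$.

Finally, a rational point of $Y_m$ can be computed from $m$. A test for finiteness would therefore decide membership in $\mathcal M$. ∎

For Method 0, a small change in the problem turns finiteness into the difference between success and failure.

**Theorem 2.** *There is a problem in $E_4$ whose function $\tilde\varphi$ has minimum value $-1$ and for which Method 0, started anywhere in the polytope $Y_m$ of Theorem 1, behaves as follows. If $m\in\mathcal M$, it reaches a minimum point in finitely many steps. If $m\notin\mathcal M$, it converges to the origin, where $\tilde\varphi=0$.*

*Consequently, no algorithm decides from a rational starting point whether steepest descent minimizes $\tilde\varphi$.*

*Proof.* Keep $\Phi$ and $g$ from the preceding proof. Since $(b_j,b_{-1}+b_0)>0$ for all $j$, we may assume that $(p,g)>0$ for every gradient $p$ in every group. Choose rational $s>0$ with $\Phi(-sg)\le-1$. Put $M=1+s(e,g)$ and

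$$\tilde\varphi(y)=\max\{\Phi(y),\ -1,\ -(e,y)-M\}.$$

The level sets are bounded because $\tilde\varphi\ge\varphi-M$. Also $\tilde\varphi(0)=0$ and $\tilde\varphi(-sg)=-1$.

At each $y_k$, $k\le l$, we have $\Phi>0$, so the active functions are the same as before. By Lemma 2, Method 0 again generates these points. If $l$ is finite, the ray from $y_l$ contains $-sg$, and the next point is a minimum point. ∎

*Remark 2.* Let $\Omega$ be a rational cube containing all the $Y_m$. Start Method 0 for $\tilde\varphi$ at a uniformly distributed point of $\Omega$. Then the probability that it stops is not a computable real number.

Indeed, let $W_k\subset\Omega$ be the set from which it stops within $k$ steps, and let $W=\bigcup W_k$. Each $W_k$ is an effectively given finite union of sets defined by rational linear inequalities. (See the first paragraph of the proof of Theorem 4, which is valid in every dimension.) If $\operatorname{vol}W$ were computable, then for any $m$ we could find $k$ with

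$$\operatorname{vol}W-\operatorname{vol}W_k<\operatorname{vol}Y_m .$$

Since $Y_m$ is either contained in $W$ or disjoint from it, we would have $m\in\mathcal M$ exactly when $W_k$ meets $Y_m$. This would decide $\mathcal M$.

## 5. Methods 2 and 2a

Near a minimum point these methods use many nearly active functions, so (4.4) is of no help. We shall instead impose the direction by means of functions which are not active at any iterate.

**Theorem 3.** *There is a problem in $E_4$, consisting of rational linear forms, with $\varphi(y)\ge\gamma\|y\|$ for some $\gamma>0$, which has the following property. For any rational $\mu,\bar\epsilon>0$ there are rational polytopes $Y'_m$ with nonempty interior, computable from $m,\mu,\bar\epsilon$, from each point of which Methods 2 and 2a generate the same sequence. If $m\in\mathcal M$, it is finite and ends at the origin. If $m\notin\mathcal M$, it is infinite and tends to the origin.*

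*Consequently, for either method on this problem and any fixed rational $\mu,\bar\epsilon>0$, no algorithm decides from a rational starting point whether the sequence is finite.*

*Proof.* This time $\kappa$ is chosen last. First fix small $\theta$ and $\eta$, with $2\eta<\theta\beta$, such that $e$ is a positive combination of $a_0,\dots,a_3$ and the numbers

$$(a_j,a_k),\qquad(a_j-\theta c_{j+3},a_k)\qquad(j\not\equiv k)\tag{5.1}$$

are less than $1$. Since $(a_j,a_k)>0$, a slight change of $\theta$ makes all of them nonzero. For $j\equiv k$ both expressions equal $1$.

Choose rational vectors $t_k=t_{k+P}$ with

$$\|t_k\|\le\tfrac12,\qquad(t_k,a_k)=0,\qquad(t_j,a_k)\ne0\quad(j\not\equiv k).$$

This is possible because no two of $a_0,\dots,a_{P-1}$ are parallel. Choose rational $\delta\in(0,\frac14)$ such that $2\delta$ is less than the absolute values of all numbers (5.1) and all $(t_j,a_k)$, $j\not\equiv k$. Then

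$$\delta<|(\delta a_j\pm t_j,a_k)|<1\qquad(j\not\equiv k).\tag{5.2}$$

Next we compress the recurrence. Let $\psi$ be the increasing function which is the identity on $(-\infty,1]$, is affine on $[1,\infty)$, and has $\psi(B)=1+\delta/8$. For a sequence (2.1), put $\tilde z_k=\psi(z_k)$ for $1\le k<l+3$. If $l$ is finite, put $\tilde z_{l+3}=0$. We claim that

$$\tilde z_{k+3}=(G_k^+-G_k^-)(\tilde z_k,\tilde z_{k+1},\tilde z_{k+2}),\qquad1\le k\le l,$$

for certain maxima $G_k^\pm$ of rational linear forms, with period $P$ and independent of the sequence.

If $3$ does not divide $k$, one of the three arguments, in a known position, equals $1$. The term $\tilde z_{k+3}$ is a fixed piecewise linear function of the other two. Write this function as a difference of two maxima of affine functions, and multiply the constant terms by the argument which equals $1$. If $3$ divides $k$ and $k\not\equiv0$, use $\xi_0$. If $k\equiv0$, use

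$$\min\{\xi_0,\xi_1\}=\xi_0+\xi_1-\max\{\xi_0,\xi_1\}.$$

This proves the claim.

Let $\kappa$ be a small integral power of $\frac12$, and put

$$H_k^\pm(\xi)=\kappa^3G_k^\pm(\xi_0,\xi_1/\kappa,\xi_2/\kappa^2).$$

The problem consists of the $P$ groups (3.6) together with the forms

$$(\delta a_k+t_k,y),\quad(\delta a_k-t_k,y)\quad(k\in\overline{0,P-1}),\qquad0,\qquad-(e,y).$$

All coefficients in $H_k^\pm$ are $O(\kappa)$. So, as $\kappa\to0$, each gradient in the $k$-th group tends to $a_k$ or to $a_k-\theta c_{k+3}$, and at least one tends to $a_k$. As in Theorem 1, it follows that $\varphi(y)\ge\gamma\|y\|$ for small $\kappa$.

Given $\mu$ and $\bar\epsilon$, let $\omega$ be the first of $\bar\epsilon,\bar\epsilon/2,\dots$ with $\mu\omega\le\delta$. Let $Y'_m$ be the set of $y_0$ with $(c_j,y_0)=w\kappa^j\tilde z_j$ for $j\in\overline{0,3}$, where

$$1+\tfrac\delta4\le\frac w\omega\le1+\tfrac\delta2,\qquad1\le\tilde z_0\le1+\tfrac\delta8,\qquad(\tilde z_1,\tilde z_2)\in(\psi\times\psi)(D_m),\qquad\tilde z_3=1.$$

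Put $x_k=w\kappa^k\tilde z_k$ and $\epsilon_k=\omega\kappa^k$, and define $y_k$ by (3.5). Then (3.7) holds for $1\le j\le l$. For $0\le k\le l$ we have

$$\|y_k/x_k-a_k\|\le2C\kappa,\qquad1+\tfrac14\delta\le x_k/\epsilon_k\le1+\tfrac34\delta.\tag{5.3}$$

By (5.1)–(5.3), one small $\kappa$, independent of $m$, $y_0$, $k$, $\mu$, and $\bar\epsilon$, makes the following statements true at $y_k$.

1) $\varphi(y_k)=F_k(y_k)$, and $\epsilon_k<\varphi(y_k)<(1+\frac45\delta)\epsilon_k$.
2) Both forms $(\delta a_k\pm t_k,y)$ have values greater than $\frac45\delta\epsilon_k$.
3) Every other form $(p,y)$, apart from the zero form, either is negative, or has a value greater than $\frac45\delta\epsilon_k$ and satisfies $(p,a_k)>\delta$.

It follows that $R(y_k,\epsilon_k)$ consists exactly of the forms which are positive at $y_k$. The convex hull of their gradients contains $\delta a_k$, the midpoint of $\delta a_k\pm t_k$. By 3) and (1.1),

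$$d(y_k,\epsilon_k)=\delta a_k .$$

Since $\delta\ge\mu\omega\ge\mu\epsilon_k$, test (1.2) holds for $\epsilon_k$. It also holds for the least $\epsilon$ giving the same set of forms.

Every strictly larger set $R(y_k,\epsilon)$ contains the zero form, so it fails (1.2). By 1), this applies to every $\epsilon\ge2\epsilon_k$. Since $\epsilon_k$ is one of the trial values of Method 2a, both methods select the direction $-\delta a_k$.

For $k<l$, Lemma 2 shows that the next point is $y_{k+1}$. If $l$ is finite, then $x_{l+1}=x_{l+2}=x_{l+3}=0$. Hence $y_l=x_la_l$, and the next point is the origin. If $l=\infty$, then $y_k\ne0$ and $y_k\to0$ by (5.3). ∎

*Remark 3.* In Theorems 1–3 no computable function of the rational starting point bounds the lengths of the finite sequences, since such a bound would give a test for finiteness. In contrast, the infinite sequences constructed there converge geometrically, with a ratio independent of $m$.

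*Remark 4.* The undecidability statements hold in every $E_n$, $n>4$. Let $f$ be the function with gradient $-e$. Replace it by the functions $f\pm y^{(j)}$, $j\in\overline{5,n}$, where the $y^{(j)}$ are the new coordinates, and start with these coordinates equal to zero. The new functions then enter $R(y,\epsilon)$ together, and the sequences are unchanged.

## 6. The Case of the Plane

**Theorem 4.** *For each of Methods 0, 1, 1a, and 2 there is an algorithm which, given a problem in $E_2$, rational parameters, and a rational starting point, decides whether the sequence is finite. If the sequence is infinite, it converges to a rational point, and the algorithm finds this point.*

*Proof.* The vector $d(y,\epsilon)$ takes finitely many values, all rational. When it is nonzero, $S(y,\epsilon)$ is the point where the ray crosses one of the hyperplanes $f_i=f_j$, $p_i\ne p_j$. Which direction and which hyperplane are selected is decided by linear inequalities in $y$. Their coefficients are rational, except for the algebraic numbers $\|d\|$ in (1.2). Thus a computable finite arrangement of hyperplanes divides the space into relatively open cells, on each of which either the method stops or $y^+$ is a rational affine function of $y$.

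Suppose that the sequence is infinite. Between $y_j$ and $y_{j+1}$ the slope of $\varphi$ is negative and belongs to a fixed finite set. Hence

$$\varphi(y_j)-\varphi(y_{j+1})\ge\nu\|y_j-y_{j+1}\|$$

for some fixed $\nu>0$. The sequence therefore has finite length and converges to a point $y^*$. Since $\varphi(y_j)$ decreases strictly, $y_j\ne y^*$.

Take a disk about $y^*$ which meets only those lines of the arrangement, and those lines $f_i=f_j$, that pass through $y^*$. For large $j$, the point $y_j$ lies in this disk and in a cell which is visited infinitely often. The affine map of such a cell fixes $y^*$, by continuity. Hence, for large $j$, the step in the following formula is defined and

$$\big(y^*+s(y_j-y^*)\big)^+=y^*+s(y_{j+1}-y^*)\qquad\text{for all }s\in(0,1].\tag{6.1}$$

Because $n=2$, these $y_j$ lie on finitely many rays issuing from $y^*$. So there are large indices $k<r$ such that

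$$y_r-y^*=\rho(y_k-y^*),\qquad0<\rho<1.\tag{6.2}$$

Conversely, suppose that some $k,r,\rho,y^*$ satisfy (6.2), and satisfy (6.1) for $k\le j<r$. Induction gives

$$y_{j+r-k}-y^*=\rho(y_j-y^*)\qquad(j\ge k).$$

The sequence is then infinite and tends to $y^*$. Moreover, $y_{2r-k}-y_r=\rho(y_r-y_k)$, so $\rho$ is rational, and by (6.2) so is $y^*$.

For given $k,r$ and rational $\rho,y^*$, these conditions can be checked by cutting finitely many segments with the arrangement. We therefore run the method and at the same time search through all such quadruples. Exactly one of the two processes ends. ∎

*Remark 5.* For Method 0 in the plane, Theorem 4 also decides whether the method minimizes $\varphi$, since one can test whether $d(y^*,0)=0$.

The proof does not cover Method 2a, which has infinitely many thresholds, and it does not extend to $n=3$. In three variables the finitely many rays are replaced by one-parameter families, on which a step acts by piecewise fractional linear maps. We do not know whether termination is decidable in that case.

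## References

1. V. F. Demjanov. Algorithms for some minimax problems. *J. Comput. System Sci.* **2**, 342–380 (1968).
2. V. F. Dem'yanov and V. N. Malozemov. "Introduction to Minimax." Wiley, New York, 1974.
3. P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Programming Study* **3**, 145–173 (1975).
4. J.-B. Hiriart-Urruty and C. Lemaréchal. "Convex Analysis and Minimization Algorithms I." Springer, Berlin, 1993.
5. C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity* **4**, 199–230 (1991).
6. P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* **132**, 113–128 (1994).
7. E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.* **138**, 35–65 (1995).
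8. J. Fearnley and R. Savani. The complexity of the simplex method. Proceedings of the 47th ACM Symposium on Theory of Computing, 2015, 201–208.
9. V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. Proceedings of the 32nd Conference on Learning Theory, 2019.
10. G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664 (2020).
11. H. Boche, V. Pohl, and H. V. Poor. Iterative optimization of multidimensional functions on Turing machines under performance guarantees. arXiv:2501.13038 (2025).
12. M. L. Minsky. "Computation: Finite and Infinite Machines." Prentice-Hall, Englewood Cliffs, 1967.
13. K. Morita. Universality of a reversible two-counter machine. *Theoret. Comput. Sci.* **168**, 303–320 (1996).
14. P. Brunovský. A classification of linear controllable systems. *Kybernetika* **6**, 173–188 (1970).
15. A. B. Hempel, P. J. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control* **60**, 1064–1069 (2015).
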